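\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
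\DeclareMathOperator{\diag}{diag}

\title{Conditioning of Non-Euclidean QR Factorization\\
for Worst-Case and Random Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study Atcheson's factorization $\A=\Q\R$ of a nonsingular $m\times m$ matrix, in
which the columns of $\Q$ are normalized best-approximation residuals in a prescribed
norm. The known bound on the condition number $\kappa(\Q)$ is exponential in $m$. I prove
that for every norm and every random input whose law is invariant under orthogonal
multiplication on the left,
$\kappa(\Q)\le(\Delta/\delta)^C m^{3/2}\log(em)$ with probability at least $1-\delta$.
Here $0<\delta\le1/2$, $C$ is an absolute constant, and $\Delta$ is the ratio of the
extreme values of the norm on the Euclidean sphere. For the same inputs, every $l^p$
norm and every fixed $\varepsilon>0$, I prove
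$\norm{\Q^{-1}}\le C_\varepsilon m^{1+\varepsilon}$ with probability tending to one.
In the $l^1$ norm no choice of triangular factor gives an exponent below $1$ for
$\kappa(\Q)$. Some assumption on the input is necessary: over all inputs, the supremum
of $\kappa(\Q)$ is exactly $2^m-1$ in the $l^1$ norm and $m2^{m-1}$ in the $l^\infty$
norm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A QR factorization replaces the columns of a matrix by an orthonormal basis for the same
nested subspaces, and so moves all of the ill conditioning into a triangular factor. Each
basis vector is the normalized residual of a least-squares problem. In robust regression
and minimax approximation one would rather minimize residuals in the $l^1$ or $l^\infty$
norm, and Atcheson \cite{atch21} defined a QR factorization which does this for an
arbitrary norm. The factor $\Q$ need no longer be orthogonal. His main theorem, which
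answered a conjecture from \cite{atch19}, is that its condition number is still bounded
independently of $\A$. The estimate behind that theorem is
\begin{equation}\label{eq:old}
  \norm{\Q x}\ge 2^{-m}\norm{x}_\infty\qquad(x\in\RR^m).
\end{equation}
From experiments on random matrices he suggested that in the $l^1$ and $l^\infty$ norms
the constant in the inverse bound is really of order $1/m$. I know of no later
improvement of \eqref{eq:old} for this factorization.

Two other lines of work are close. Dasgupta, Drineas, Harb, Kumar and Mahoney
\cite{ddhkm} construct polynomially conditioned bases in $l^p$ norms from a triangular
factor of the L\"owner--John ellipsoid. Their basis vectors need not be
best-approximation residuals, so their bounds do not apply to Atcheson's $\Q$. The
second is the analysis of Gaussian elimination with partial pivoting, which also has
exponential worst-case growth \cite{higham} and much better observed behavior. Huang and
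Tikhomirov \cite{ht} proved that its growth on Gaussian matrices is polynomial with high
probability; see Urschel \cite{urschel} for more recent work. The question here is
analogous, but I do not use those results.

The main contribution of this paper is Theorem~\ref{thm:random}. For every norm and every
rotation invariant random input it replaces $2^m$ in \eqref{eq:old}, with any prescribed
probability less than one, by $m\log(em)$ times a factor which is polynomial in the
distortion of the norm. The algorithm is unchanged and the input may be arbitrarily ill
conditioned. For norms invariant under permutations and sign changes,
Theorem~\ref{thm:symmetric} reduces the whole factor to $C_\varepsilon m^{1+\varepsilon}$.
This proves the bound suggested in \cite{atch21}, up to $m^\varepsilon$, for these random
inputs. Two more elementary theorems show what cannot be improved.
Theorem~\ref{thm:worst} finds the exact worst case in the $l^1$ and $l^\infty$ norms,
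and shows that the suggested bound is false as a statement about all inputs.
Theorem~\ref{thm:lower} is a lower bound for every factorization with a triangular
factor. It shows that in the $l^1$ norm Atcheson's algorithm attains the optimal exponent
on rotation invariant inputs.

The idea of the main proof is to expose the columns of $\Q$ from last to first. Solving
$\Q x=y$ then becomes a sequence of oblique projections onto random hyperplanes. A
projection may lengthen $y$, but the same quantity that controls this growth also
measures how much the mean square width of the unit ball drops when it is cut by the
hyperplane. The total drop is limited, and therefore so is the total growth.

\section{Main results}
\label{sec:main}

I begin with the algorithm and its worst case, and then turn to random inputs. All
statements concern exact arithmetic, and $m\ge2$ throughout. The letters $C,c$ denote
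positive absolute constants which may change from line to line, and a subscript marks
dependence on a parameter. The standard facts (F1)--(F7) used in the proofs are stated in
Appendix~\ref{app:facts}.

\begin{definition}
Write $|\cdot|$ for the Euclidean norm. Suppose that $\norm{\cdot}$ is a norm on $\RR^m$
with dual norm $\norm{\cdot}_*$, and that $\theta$ is uniform on the Euclidean unit
sphere. Define
\begin{align*}
  \alpha&=\min_{|x|=1}\norm{x}, & \beta&=\max_{|x|=1}\norm{x}, & \Delta&=\beta/\alpha,\\
  M&=(\E\norm{\theta}^2)^{1/2}, & M_*&=(\E\norm{\theta}_*^2)^{1/2}, & \mu&=MM_*.
\end{align*}
Matrix norms are induced norms, $\kappa(\Q)=\norm{\Q}\norm{\Q^{-1}}$, and $\kappa_p$ is
the condition number in the $l^p$ norm.
\end{definition}

Since $\norm{\theta}\norm{\theta}_*\ge1$ and $\norm{\theta}_*\le1/\alpha$, we have
\begin{equation}\label{eq:mu}
  1\le\mu\le M/\alpha\le\Delta.
\end{equation}

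\begin{algo}[Generalized QR factorization \cite{atch21}]\label{alg:qr}
The input is a nonsingular $\A=(A_1,\dots,A_m)\in\RR^{m\times m}$ and a norm. Put
$V_0=\{0\}$ and $V_j=\spn(A_1,\dots,A_j)$. For $j=1,\dots,m$ choose $v\in V_{j-1}$
minimizing $\norm{A_j-v}$, and set
\[
  Q_j=\frac{A_j-v}{\norm{A_j-v}}.
\]
The output is $\Q=(Q_1,\dots,Q_m)$ and the upper triangular matrix $\R=\Q^{-1}\A$.
\end{algo}

I write $\OO=(\theta_1,\dots,\theta_m)$ for the orthogonal factor in the classic QR
factorization of $\A$, with signs chosen so that $\ip{A_j}{\theta_j}>0$. Thus
$V_{j-1}=V_j\cap\theta_j^\perp$. For a subspace $V$ let
\[
  K_V=\{x\in V:\norm{x}\le1\},\qquad h_V(w)=\max_{x\in K_V}\ip{x}{w}\quad(w\in V).
\]
Gradients of functions on $V$ are taken within $V$, and $\dist$ refers to
$\norm{\cdot}$.

\begin{lemma}[Columns of $\Q$ as support points]\label{lem:support}
The column $Q_j$ maximizes $\ip{\cdot}{\theta_j}$ on $K_{V_j}$. If $h_{V_j}$ is
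differentiable at $\theta_j$, then $Q_j=\nabla h_{V_j}(\theta_j)$.
\end{lemma}

\begin{proof}
The functional $\ip{\cdot}{\theta_j}$ on $V_j$ has kernel $V_{j-1}$ and norm
$h_{V_j}(\theta_j)$. Hence
$\dist(y,V_{j-1})=|\ip{y}{\theta_j}|/h_{V_j}(\theta_j)$ for $y\in V_j$. By construction
$\norm{Q_j}=\dist(Q_j,V_{j-1})=1$ and $\ip{Q_j}{\theta_j}>0$, so
$\ip{Q_j}{\theta_j}=h_{V_j}(\theta_j)$. Every maximizer is a subgradient of the support
function.
\end{proof}

\begin{theorem}[Exact worst case]\label{thm:worst}
Suppose that $\A$ is nonsingular and that $\Q$ is output from Algorithm~\ref{alg:qr} for
any norm. Then
\[
  |x_j|\le2^{m-j}\norm{\Q x}\qquad(x\in\RR^m,\ 1\le j\le m).
\]
When the algorithm uses the $l^1$ norm and the $l^\infty$ norm respectively,
\begin{align*}
  \sup_{\A}\norm{\Q^{-1}}_1&=2^m-1, & \sup_{\A}\kappa_1(\Q)&=2^m-1,\\
  \sup_{\A}\norm{\Q^{-1}}_\infty&=2^{m-1}, & \sup_{\A}\kappa_\infty(\Q)&=m2^{m-1},
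\end{align*}
whatever rule is used to choose among minimizers.
\end{theorem}

\begin{proof}
Put $y_j=\sum_{i\le j}x_iQ_i$. Then $|x_j|=\dist(y_j,V_{j-1})\le\norm{y_j}$, which is the
optimality property used in \cite{atch21}. Therefore
$\norm{y_{j-1}}\le\norm{y_j}+|x_j|\le2\norm{y_j}$, and the first claim follows from
$y_m=\Q x$. The columns are normalized, so $\norm{\Q}_1=1$ in the $l^1$ case and
$\norm{\Q}_\infty\le m$ in the $l^\infty$ case. This gives the four upper bounds.
Section~\ref{sec:examples} constructs inputs which approach them and for which every
minimizer is unique.
\end{proof}

Any substantially better bound for Algorithm~\ref{alg:qr} in these norms must therefore
exclude some inputs. I use the following model.

\begin{definition}
A random matrix $\A\in\RR^{m\times m}$ is \emph{rotation invariant} if it is almost surely
nonsingular and $\U\A$ has the same law as $\A$ for every fixed orthogonal $\U$.
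\end{definition}

A standard Gaussian matrix is one example. Another is $\U\B$, where $\U$ is a Haar
distributed orthogonal matrix and $\B$ is any fixed nonsingular matrix.

\begin{theorem}[Inverse bound for random inputs]\label{thm:random}
Suppose that $\norm{\cdot}$ is any norm on $\RR^m$, that $\A$ is rotation invariant, and
that $0<\delta\le1/2$. Then with probability at least $1-\delta$,
\[
  \norm{x}_1\le\Big(\frac{\mu}{\delta}\Big)^{C}\frac{M}{\alpha}\,m\log(em)\,\norm{\Q x}
  \qquad\text{for all }x\in\RR^m,
\]
where $\Q$ is output from Algorithm~\ref{alg:qr} and $C$ is an absolute constant.
\end{theorem}

The proof uses four lemmas. The first three describe a single step. In them $V$ is a
fixed subspace of dimension $n\ge2$, $\theta$ is uniform on its Euclidean unit sphere, and
$g$ is a standard Gaussian vector in $V$. Define
\begin{equation}\label{eq:WD}
  W=W(V)=\E h_V(\theta)^2,\qquad f=f_V=\frac{h_V}{\sqrt W},\qquad
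  D=D(V)=\frac{\E|\nabla_Sf(\theta)|^2}{n-1}.
\end{equation}
Here $\nabla_S$ is the gradient along the sphere. The function $f$ is a norm on $V$, so it
is differentiable almost everywhere and
$\nabla f(\theta)=f(\theta)\theta+\nabla_Sf(\theta)$. When $n=1$ I use the same $W$ and
$f$ and put $D=0$; in that case $f(\theta)=1$.

Let $a$ be a point of $K_V$ of greatest Euclidean length, and put
\[
  \rho=\rho(V)=|a|,\qquad u=u(V)=\rho/\sqrt{nW}.
\]
Since $h_V(\theta)\ge|\ip{a}{\theta}|$ and $h_V$ is $\rho$-Lipschitz,
\begin{equation}\label{eq:lip}
  u\le1,\qquad |\nabla f|\le u\sqrt n\le\sqrt n.
\end{equation}
The Poincar\'e inequality (F2) gives $1-(\E f(\theta))^2\le D$. As
$0\le\E f(\theta)\le1$, it follows that
\begin{equation}\label{eq:var}
  1-\E f(\theta)\le D,\qquad \E(f(\theta)-1)^2=2(1-\E f(\theta))\le2D.
\end{equation}

The first lemma identifies $D$ as the expected relative loss of $W$ in one step.

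\begin{lemma}[Width of a random section]\label{lem:width}
We have $\E\,W(V\cap\theta^\perp)=(1-D)W$.
\end{lemma}

\begin{proof}
Let $(\theta,\eta)$ be a uniformly random orthonormal pair in $V$, and let $L$ be the
orthogonal projection of $K_V$ onto the plane which they span. The support function of
$L$ is the restriction of $h_V$ to that plane. The radial function of $L$ in the direction
$\eta$ is
\[
  \max\{\ip{x}{\eta}:x\in K_V,\ \ip{x}{\theta}=0\}=h_{V\cap\theta^\perp}(\eta).
\]
Given the plane, each of $\theta,\eta$ is uniform on its unit circle, and $\eta$ is
tangent to the circle at $\theta$. Equating the two formulas (F3) for the area of $L$ and
averaging over the plane gives
\[
  \E\,h_{V\cap\theta^\perp}(\eta)^2=\E h_V(\theta)^2-\E\ip{\nabla h_V(\theta)}{\eta}^2.
\]
Given $\theta$, the vector $\eta$ is uniform on the sphere of $V\cap\theta^\perp$. So the
left side is $\E\,W(V\cap\theta^\perp)$, and the last expectation is
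$\E|\nabla_Sh_V(\theta)|^2/(n-1)=DW$.
\end{proof}

For a fixed $y\in V$ define
\begin{equation}\label{eq:z}
  z(w)=f(w)\,y-\ip{y}{w}\nabla f(w)\qquad(w\in V).
\end{equation}
Thus $z(\theta)/f(\theta)$ is the projection of $y$ onto $V\cap\theta^\perp$ along
$\nabla h_V(\theta)$. The denominator has been cleared, as in fraction-free elimination,
and will be estimated separately. The next lemma bounds the growth of the numerator by the
same quantity $D$. Its proof uses the classical fact that the $2\times2$ minors of a
Hessian can be written in divergence form.

\begin{lemma}[Growth in one step]\label{lem:growth}
We have $\E|z(\theta)|^2\le(1+1/n+D)|y|^2$.
\end{lemma}

\begin{proof}
By scaling and a choice of orthonormal coordinates in $V$, assume $y=e_1$. In this proof
subscripts on functions denote partial derivatives. For a smooth convex function $F$ and
each $i$, direct differentiation gives
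\[
  2\partial_1\partial_i(F_1F_i)-\partial_1^2(F_i^2)-\partial_i^2(F_1^2)
  =2(F_{11}F_{ii}-F_{1i}^2)\ge0.
\]
Take $F$ to be the convolution of $f$ with a smooth, compactly supported probability
density. Then $F$ is convex, and each of its derivatives of positive order is bounded. Sum
over $i$, evaluate at $g$, and apply the Gaussian integration by parts formula
$\E\,\partial_k\partial_l\psi(g)=\E(g_kg_l-\one_{k=l})\psi(g)$. The result is
\[
  \E(g_1^2-1)|\nabla F|^2+\E(|g|^2-n)F_1^2
  \le2\,\E\big[g_1F_1\ip{g}{\nabla F}-F_1^2\big].
\]
As the support of the density shrinks to the origin, $\nabla F\to\nabla f$ boundedly and
almost everywhere. So the same inequality holds for $f$. By homogeneity
$\ip{g}{\nabla f(g)}=f(g)$, and $f_1(g)$ is independent of $|g|$, so that the second term
on the left vanishes. Dropping $-f_1^2$ on the right leaves
\[
  \E g_1^2|\nabla f|^2-2\,\E g_1ff_1\le\E|\nabla f|^2=1+(n-1)D.
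\]
Since $\E f(g)^2=n$ and $z$ is positively homogeneous of degree one,
\[
  n\,\E|z(\theta)|^2=\E|z(g)|^2
  =\E\big[f^2-2g_1ff_1+g_1^2|\nabla f|^2\big]\le n+1+(n-1)D.\qedhere
\]
\end{proof}

The third lemma controls the denominator.

\begin{lemma}[A negative moment]\label{lem:neg}
We have $\E f(\theta)^{-1/2}\le1+C(D+n^{-2})$.
\end{lemma}

\begin{proof}
Put $X=f(g)/\sqrt n$. Then $\E X^2=1$, and $X$ is a $1$-Lipschitz function of $g$ by
\eqref{eq:lip}. Applying (F2) to $X^2$ gives $\E X^4\le5$. By the Paley--Zygmund
inequality $\PP(X>1/4)\ge(15/16)^2/5>1/6$. Lata\l a's inequality (F4) therefore gives
\[
  \PP(X\le t)\le Ct\,\PP(X\le1/4)\qquad(0<t\le1/4).
\]
Realize $g=|g|\theta$ with independent factors. By \eqref{eq:var} and the fourth moment of
$|g|^2-n$,
\[
  \PP(X\le1/4)\le\PP(f(\theta)\le1/2)+\PP(|g|\le\sqrt n/2)\le8D+Cn^{-2}.
\]
Also $\PP(|g|\le2\sqrt n)\ge3/4$, so for $0<t\le1/8$,
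\[
  \PP(f(\theta)\le t)\le\tfrac43\,\PP(X\le2t)\le Ct(D+n^{-2}).
\]
Summing over dyadic values of $t$ shows that
$\E[f(\theta)^{-1/2}\one_{f(\theta)\le1/8}]\le C(D+n^{-2})$. For the remaining part,
Taylor's theorem gives
\[
  t^{-1/2}\one_{t>1/8}\le1+\tfrac12(1-t)+C(t-1)^2\qquad(t>0).
\]
Substitute $t=f(\theta)$, take expectations, and use \eqref{eq:var}.
\end{proof}

Now suppose that $\A$ is rotation invariant. The classic orthogonal factor of $\U\A$ is
$\U\OO$, so $\OO$ is Haar distributed. Let
\[
  \F_j=\sigma(\theta_{j+1},\dots,\theta_m)\qquad(j=m,m-1,\dots,0).
\]
These $\sigma$-fields grow as $j$ decreases, and all martingales below run in that
direction. The subspace $V_j$ is $\F_j$-measurable. Given $\F_j$, each of
$\theta_1,\dots,\theta_j$ is uniform on the sphere of $V_j$. In particular
$Q_j=\nabla h_{V_j}(\theta_j)$ almost surely by Lemma~\ref{lem:support}, so the choice
among minimizers plays no role. Write $W_j,D_j,\rho_j,u_j$ for the $\F_j$-measurable
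quantities attached to $V_j$, and put
\[
  \phi_j=f_{V_j}(\theta_j),\qquad S_j=\sum_{i>j}D_i.
\]

\begin{lemma}[Total loss of width]\label{lem:good}
Suppose that $\A$ is rotation invariant and that $0<\delta\le1/2$. There is an event $\G$
of probability at least $1-\delta$ on which, with $\Lambda=(\mu/\delta)^C$,
\[
  e^{S_j}\le\Lambda,\qquad W_j^{-1/2}\le\Lambda M,\qquad
  \prod_{i\ge j}\phi_i^{-1}\le\Lambda\qquad(1\le j\le m).
\]
\end{lemma}

\begin{proof}
Let $C_0$ be the constant in Lemma~\ref{lem:neg}, and consider the nonnegative processes
\[
  W_je^{S_j},\qquad N_j=\E\big[\norm{\theta_1}^2\mid\F_j\big],\qquad
  \prod_{i>j}\phi_i^{-1/2}e^{-C_0(D_i+i^{-2})}\qquad(j=m,\dots,1).
\]
The first is a supermartingale by Lemma~\ref{lem:width} and $(1-D)e^D\le1$. The second is a
martingale. The third is a supermartingale by Lemma~\ref{lem:neg}. Their initial values
are $M_*^2$, $M^2$ and $1$. Let $\G$ be the event that none of them ever exceeds
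$3/\delta$ times its initial value. By (F7), $\PP(\G)\ge1-\delta$.

For a Euclidean unit vector $w\in V_j$ we have $h_{V_j}(w)\ge1/\norm{w}$, so Jensen's
inequality gives $1/W_j\le N_j$. On $\G$ it follows that
\[
  \frac1{W_j}\le\frac{3M^2}{\delta},\qquad
  e^{S_j}\le e^{S_1}\le\frac{3M_*^2}{\delta W_1}\le\frac{9\mu^2}{\delta^2}.
\]
Since $\phi_1=1$ and $\sum_{i\ge2}i^{-2}<1$, the third process gives
$\prod_{i\ge j}\phi_i^{-1}\le9\delta^{-2}e^{2C_0(S_1+1)}$. All numerical factors can be
absorbed into the exponent of $\mu/\delta\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix a deterministic $y$ with $|y|=1$. Put $x=\Q^{-1}y$ and
$y_j=\sum_{i\le j}x_iQ_i\in V_j$. Lemma~\ref{lem:support} gives, almost surely,
\[
  y_m=y,\qquad x_j=\frac{\ip{y_j}{\theta_j}}{h_{V_j}(\theta_j)},\qquad
  y_{j-1}=y_j-x_j\nabla h_{V_j}(\theta_j).
\]
Hence $z_j=y_j\prod_{i>j}\phi_i$ is $\F_j$-measurable and satisfies
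\begin{equation}\label{eq:rec}
  z_{j-1}=\phi_jz_j-\ip{z_j}{\theta_j}\nabla f_{V_j}(\theta_j),
\end{equation}
which is the step \eqref{eq:z}. Moreover, on $\G$,
\begin{equation}\label{eq:coef}
  |x_j|=\frac{|\ip{z_j}{\theta_j}|}{\sqrt{W_j}\,\prod_{i\ge j}\phi_i}
  \le\Lambda^2M\,|\ip{z_j}{\theta_j}|.
\end{equation}
For $j\ge2$, Lemma~\ref{lem:growth} and $1+1/j+D_j\le(1+1/j)e^{D_j}$ give
\[
  \E\big[|z_{j-1}|^2e^{-S_{j-1}}\mid\F_j\big]\le(1+1/j)\,|z_j|^2e^{-S_j}.
\]
The product telescopes, so $\E[|z_j|^2e^{-S_j}]\le(m+1)/(j+1)\le m/j$. Averaging over
$\theta_j$ contributes a further factor $1/j$. By \eqref{eq:coef},
\[
  \E[\one_\G x_j^2]\le\Lambda^5M^2\,\E\big[\ip{z_j}{\theta_j}^2e^{-S_j}\big]
  \le\Lambda^5M^2\frac{m}{j^2}.
\]

Let $\xi_j$ be row $j$ of $\Q^{-1}$. The event $\G$ does not depend on $y$, so summing over
$y=e_1,\dots,e_m$ gives $\E[\one_\G|\xi_j|^2]\le\Lambda^5M^2m^2/j^2$. By the
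Cauchy--Schwarz inequality,
\[
  \E\Big[\one_\G\sum_j|\xi_j|\Big]\le\Lambda^{5/2}Mm\log(em).
\]
By Markov's inequality, $\sum_j|\xi_j|\le\delta^{-1}\Lambda^{5/2}Mm\log(em)$ with
probability at least $1-2\delta$. Finally, every $x\in\RR^m$ satisfies
\[
  \norm{x}_1=\sum_j|\ip{\xi_j}{\Q x}|\le\frac{\norm{\Q x}}{\alpha}\sum_j|\xi_j|.
\]
Replace $\delta$ by $\delta/2$ and enlarge $C$.
\end{proof}

\begin{corollary}[Polynomial condition number]\label{cor:kappa}
Under the hypotheses of Theorem~\ref{thm:random}, with probability at least $1-\delta$,
\[
  \kappa(\Q)\le(\Delta/\delta)^C\,m^{3/2}\log(em).
\]
\end{corollary}

\begin{proof}
The columns are normalized, so $\norm{\Q x}\le\norm{x}_1\le\sqrt m\,\norm{x}/\alpha$. Also
$\norm{x}\le\beta\norm{x}_1$. Combine these with Theorem~\ref{thm:random} and
\eqref{eq:mu}.
\end{proof}

\begin{remark}
A power of $\Delta$ must appear in Corollary~\ref{cor:kappa}. If $\norm{x}=|\B x|$, then
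$\B\Q$ is orthogonal, and $\kappa(\Q)=\kappa_2(\B\Q\B^{-1})=\kappa_2(\B)=\Delta$ for every
input. For the $l^p$ norms $\Delta\le\sqrt m$.
\end{remark}

\subsection{A nearly linear bound for symmetric norms}
\label{sec:symmetric}

Call a norm \emph{symmetric} if it is invariant under permutations and sign changes of the
coordinates. For such a norm put $\lambda=\norm{(1,\dots,1)}$. Averaging over the
symmetries, convexity, and duality give
\begin{equation}\label{eq:sym}
  \frac{\lambda}{m}\norm{y}_1\le\norm{y}\le\lambda\norm{y}_\infty,\qquad
  \norm{y}_*\le\frac m\lambda\norm{y}_\infty.
\end{equation}
By (F1) and a union bound, $\E\norm{\theta}_\infty^2\le C\log(em)/m$ on the sphere of
$\RR^m$. Consequently
\begin{equation}\label{eq:symM}
  M\sqrt m\le C\lambda\sqrt{\log(em)},\qquad \mu\le C\log(em).
\end{equation}
For the $l^p$ norm with $p\ge2$ we have $\lambda/\alpha=\sqrt m$. Theorem~\ref{thm:random}
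then already gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:largep}
  \norm{\Q^{-1}}_p\le m\,(\log(em)/\delta)^C\qquad(2\le p\le\infty).
\end{equation}
For the $l^1$ norm, however, $M/\alpha$ has order $\sqrt m$. The next theorem removes this
loss.

\begin{theorem}[Nearly linear inverse bound]\label{thm:symmetric}
Suppose that $\norm{\cdot}$ is a symmetric norm on $\RR^m$, that $\A$ is rotation
invariant, and that $\varepsilon>0$. Then with probability at least
$1-\exp(-(\log m)^{1/3})$,
\[
  \norm{x}_1\le C_\varepsilon m^{1+\varepsilon}\norm{\Q x}\qquad\text{for all }x\in\RR^m,
\]
where $\Q$ is output from Algorithm~\ref{alg:qr} and $C_\varepsilon$ depends only on
$\varepsilon$. If $\norm{e_1}=1$, as for every $l^p$ norm, this implies
$\norm{\Q^{-1}}\le C_\varepsilon m^{1+\varepsilon}$.
\end{theorem}

The proof bounds all entries of $\Q^{-1}$ at once, which requires higher moments in
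Lemma~\ref{lem:growth}. The following two lemmas hold for every norm.

\begin{lemma}[Higher moments in one step]\label{lem:high}
In the setting of \eqref{eq:WD}--\eqref{eq:z}, suppose that $n\ge2$, that $|y|=1$, that
$q$ is a positive integer, and that $T\ge1$. Then
\[
  \E|z(\theta)|^{2q}\le1+\frac qn+C_q\big(TD+n^{-2}+u^2e^{-T/4}\big).
\]
\end{lemma}

\begin{proof}
All functions are evaluated at $\theta$, and $\tau=\ip{y}{\theta}$. Taylor's theorem on
$[0,4]$ gives
\[
  |z|^{2q}\le1+q(|z|^2-1)+C_q(|z|-1)^2+|z|^{2q}\one_{|z|>4}.
\]
By Lemma~\ref{lem:growth} the first two terms have expectation at most $1+q/n+qD$.

For the third term write $z=(y-\tau\theta)f-\tau\nabla_Sf$. Since
$|y-\tau\theta|=\sqrt{1-\tau^2}$,
\[
  \big||z|-1\big|\le|f-1|+\tau^2+|\tau||\nabla_Sf|.
\]
Splitting according to whether $n\tau^2\le T$, and using \eqref{eq:lip}, the
Cauchy--Schwarz inequality and (F1), we find
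\[
  \E\tau^2|\nabla_Sf|^2\le TD+u^2\,\E[n\tau^2\one_{n\tau^2>T}]\le TD+\sqrt6\,u^2e^{-T/4}.
\]
With \eqref{eq:var} and $\E\tau^4\le3/n^2$ this gives
$\E(|z|-1)^2\le C(TD+n^{-2}+u^2e^{-T/4})$.

For the last term, \eqref{eq:z} gives $|z|\le f+u\sqrt n|\tau|$. The variable
$u\sqrt n|\tau|$ has the same law as $|\ip{a}{\theta}|/\sqrt W$, which is at most $f$.
Hence
\[
  \PP(|z|>4+2s)\le2\,\PP(f>2+s)\qquad(s\ge0).
\]
If $n\le4$ the right side vanishes, because $f\le\sqrt n$. Suppose that $n>4$. We have
$\PP(f>2)\le1/4$, and a point where $f>2+s$ is at geodesic distance more than
$r=s/\sqrt n$ from $\{f\le2\}$. Apply (F5) together with
$\cos(t+r)\le\cos t\cos r\le e^{-r^2/2}\cos t$, valid for $0\le t\le\pi/2-r$. This gives
\[
  \PP(f>2+s)\le e^{-(n-2)s^2/(2n)}\,\PP(f>2)\le2De^{-s^2/4},
\]
where the last step uses \eqref{eq:var}. Integrating the tail yields
$\E[|z|^{2q}\one_{|z|>4}]\le C_qD$.
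\end{proof}

\begin{lemma}[Entries of the inverse]\label{lem:entries}
Suppose that $\A$ is rotation invariant, that $q$ is a positive integer, and that
$0<\delta\le1/2$. Put $\ell=\log(\mu\log(em)/\delta)$. With probability at least
$1-3\delta$,
\[
  |\Q^{-1}(j,k)|\le m^{1/q}e^{C_q\ell^2}\,\frac{M\sqrt m}{j}\qquad(1\le j,k\le m).
\]
\end{lemma}

\begin{proof}
Note that $\ell\ge1$ and $\Lambda\le e^{C\ell}$. The subspace $V_j$ is uniformly
distributed, and $\rho_j^2\le\rho_m^2\le mM_*^2$ always holds by \eqref{eq:lip}. Using this
bound on the exceptional event in (F6) gives $\E\rho_j^2\le CmM_*^2/(m-j+1)$. Therefore
\[
  \E\sum_j\frac{\rho_j^2}{j}\le CM_*^2\sum_j\frac{m}{j(m-j+1)}\le CM_*^2\log(em).
\]
By Markov's inequality there is an event $\G'\subseteq\G$ of probability at least
$1-2\delta$ on which
\[
  \sum_ju_j^2=\sum_j\frac{\rho_j^2}{jW_j}
  \le\frac{C\Lambda^2\mu^2\log(em)}{\delta}\le e^{C_1\ell},
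\]
where $C_1\ge1$ is absolute. Take $T=4C_1\ell$, and let
$b_j=C_q(TD_j+j^{-2}+u_j^2e^{-T/4})$ be the error term in Lemma~\ref{lem:high}. It is
$\F_j$-measurable. On $\G'$ we have $\sum_jD_j\le C\ell$, and hence
$\sum_jb_j\le C_q\ell^2$.

Run the recursion \eqref{eq:rec} from $y=e_k$. For $j\ge2$, Lemma~\ref{lem:high} gives
$\E[|z_{j-1}|^{2q}\mid\F_j]\le e^{q/j+b_j}|z_j|^{2q}$. Since
$\sum_{i=j+1}^m1/i\le\log(m/j)$,
\[
  \E\Big[|z_j|^{2q}\exp\Big(-\sum_{i>j}b_i\Big)\Big]\le(m/j)^q.
\]
By (F1), $\E[\ip{z_j}{\theta_j}^{2q}\mid\F_j]\le(2q/j)^q|z_j|^{2q}$. Combining these with
\eqref{eq:coef} and enlarging $C_q$ gives
\[
  \E\Big[\one_{\G'}\Big(\frac{j\,|\Q^{-1}(j,k)|}{M\sqrt m}\Big)^{2q}\Big]\le e^{C_q\ell^2}.
\]
Sum over the $m^2$ entries and apply Markov's inequality at level $\delta$. Taking
$2q$-th roots and using $1/\delta\le e^\ell$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
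Apply Lemma~\ref{lem:entries} with $q=\lceil2/\varepsilon\rceil$ and
$\delta=\frac13\exp(-(\log m)^{1/3})$. By \eqref{eq:symM} we have
$\ell^2\le C(\log m)^{2/3}$. On the event of the lemma, \eqref{eq:sym} and \eqref{eq:symM}
give, for every $x$,
\begin{align*}
  \norm{x}_1&\le m^{1/q}e^{C_q\ell^2}M\sqrt m\,\log(em)\,\norm{\Q x}_1\\
  &\le C\,m^{1+\varepsilon/2}\,e^{C_\varepsilon(\log m)^{2/3}}(\log(em))^{3/2}\,\norm{\Q x}.
\end{align*}
The coefficient is at most $C_\varepsilon m^{1+\varepsilon}$. If $\norm{e_1}=1$ then
$\norm{x}\le\norm{x}_1$, which gives the last assertion.
\end{proof}

\subsection{Comparison with all other QR factorizations}
\label{sec:lower}

It is natural to ask how much conditioning could be gained by giving up the
best-approximation property altogether.

\begin{theorem}[Lower bound for every triangular factor]\label{thm:lower}
Suppose that $1\le p\le\infty$, that $\A$ is nonsingular, and that $\omega$ is the largest
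absolute value of an entry of its classic orthogonal factor $\OO$. Then every
factorization $\A=\Q\R$ into square matrices with $\R$ upper triangular satisfies
\[
  \kappa_p(\Q)\ge\frac{m^{|1-2/p|}}{m\omega^2}.
\]
\end{theorem}

\begin{proof}
Primes denote conjugate exponents. Let $r=\min(p,p')$, so that $1-2/r'=|1-2/p|$. Every
$m\times m$ matrix $\B$ satisfies $\sum_{i,j}|\B(i,j)|^r\le m\norm{\B}_p^r$, as one sees
from its columns if $p\le2$ and from its rows if $p\ge2$. By H\"older's inequality the
$l^r$ norms of its columns sum to at most $m\norm{\B}_p$, and so do those of its rows.

The matrix $\OO^T\Q$ is upper triangular with diagonal entries $t_j=\ip{\theta_j}{Q_j}$.
Its inverse $\Q^{-1}\OO$ therefore has diagonal entries $1/t_j=\ip{\xi_j}{\theta_j}$, where
$\xi_j$ is row $j$ of $\Q^{-1}$. Since $\norm{\theta_j}_{r'}\le m^{1/r'}\omega$,
\[
  m^2\le\sum_j|t_j|\sum_j|t_j|^{-1}
  \le m^{2/r'}\omega^2\sum_j\norm{Q_j}_r\sum_j\norm{\xi_j}_r
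  \le m^{2+2/r'}\omega^2\,\kappa_p(\Q).\qedhere
\]
\end{proof}

\begin{corollary}[Optimal exponent in the $l^1$ norm]\label{cor:l1}
Suppose that $\A$ is rotation invariant, that $\varepsilon>0$, and that $\Q$ is output from
Algorithm~\ref{alg:qr} in the $l^1$ norm. With probability at least
$1-\exp(-(\log m)^{1/3})-2m^{-2}$,
\[
  \frac{m}{8\log m}\le\kappa_1(\Q)=\norm{\Q^{-1}}_1\le C_\varepsilon m^{1+\varepsilon},
\]
and the same lower bound on $\kappa_1$ holds for every other choice of upper triangular
factor.
\end{corollary}

\begin{proof}
By (F1) and a union bound, $\PP(m\omega^2>8\log m)\le2m^{-2}$. Apply
Theorems~\ref{thm:lower} and~\ref{thm:symmetric}, and recall that $\norm{\Q}_1=1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} also shows that the ellipsoid approach of \cite{ddhkm} gives the
best guarantee valid for all norms and inputs, up to a factor of two. In the present
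setting that approach reads as follows. John's theorem \cite{ball} and a Cholesky
factorization give an upper triangular $\B$ with $|\B x|\le\norm{x}\le\sqrt m\,|\B x|$.
Take a classic factorization $\B\A=\OO'\R'$, and put $\Q=\B^{-1}\OO'\B$ and
$\R=\B^{-1}\R'$. Then $\Q$ preserves $|\B x|$, so $\kappa(\Q)\le m$. In the $l^p$ norm the
choice $\Q=\OO$ gives $\kappa_p(\Q)\le m^{|1-2/p|}$.

If $\A$ is a Hadamard matrix then $m\omega^2=1$. So whenever a Hadamard matrix of order $m$
exists, the bound $m^{|1-2/p|}$ is exactly optimal, and hence so is the bound $m$. For
every $m$ the orthogonal Hartley matrix, with entries
$m^{-1/2}(\cos(2\pi jk/m)+\sin(2\pi jk/m))$, has $m\omega^2\le2$.
\end{remark}

\subsection{Rectangular and rank-deficient inputs}
\label{sec:rect}

For a general matrix with $m$ rows, the algorithm of \cite{atch21} skips each column which
lies in the span of its predecessors. Suppose that the law of the matrix is invariant under
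orthogonal multiplication on the left. Delete the skipped columns, and append independent
standard Gaussian columns until the matrix is square. Left multiplication does not change
which columns are skipped, so the result is rotation invariant. The original thin factor
consists of the leading columns of the new $\Q$. Padding $x$ with zeros shows that the
bounds on $\norm{x}_1$ in Theorems~\ref{thm:random} and~\ref{thm:symmetric} hold for the
thin factor, with the same probabilities.

\subsection{Column pivoting}
\label{sec:pivot}

The rank-revealing variant in \cite{atch19} selects at each step the column farthest from
the current span. Its worst case is still that of Theorem~\ref{thm:worst}. The upper bounds
hold for every column order. For the lower bounds, replace any nonsingular $\A$ by
$\A\diag(1,t,\dots,t^{m-1})$. When $t>0$ is small enough the pivoting rule selects the
natural order, and positive column scaling does not change $\Q$. I make no claim about the
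pivoted variant on random inputs.

\section{Extremal examples}
\label{sec:examples}

The two families below complete the proof of Theorem~\ref{thm:worst}.

\subsection{The $l^1$ norm}

Fix $1/2<b<1$ and define $v\in\RR^m$ by $v_k=(1-b)b^{k-1}$ for $k<m$ and $v_m=b^{m-1}$.
Then $\sum_{i>k}v_i=b^k$ for $0\le k<m$, and in particular $\norm{v}_1=1$. Take
\[
  \A=(v,e_1,\dots,e_{m-1}).
\]
At the column $e_k$ the algorithm minimizes $\norm{e_k-sv-\sum_{i<k}c_ie_i}_1$. This
forces $c_i=-sv_i$ and leaves $|1-sv_k|+|s|b^k$. Because $v_k<b^k$, the unique minimizer is
$s=0$. Thus $\Q=\A$, and
\[
  \Q^{-1}e_m=\frac{(1,-v_1,\dots,-v_{m-1})^T}{v_m},\qquad
  \norm{\Q^{-1}e_m}_1=2b^{1-m}-1.
\]
This tends to $2^m-1$ as $b$ decreases to $1/2$.

\subsection{The $l^\infty$ norm}

Fix $0<t<1/m$. Let $\mathbf L$ be unit lower triangular with every entry below the diagonal
equal to $-t$, and take $\A=\mathbf L^{-1}$. Then
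\[
  V_j=\Big\{x:\ x_k=t\sum_{i<k}x_i\ \text{ for all }k>j\Big\}.
\]
The first $j$ coordinates of $x\in V_j$ are free. By induction every later coordinate has
absolute value at most $mt\max_{i\le j}|x_i|$. So $K_{V_j}$ is described by $|x_i|\le1$ for
$i\le j$.

The functional $(\mathbf Lx)_j=x_j-t\sum_{i<j}x_i$ vanishes on $V_{j-1}$ and equals $1$ at
$A_j$. On $V_j$ it is therefore a positive multiple of $\ip{x}{\theta_j}$. It has a unique
maximizer on $K_{V_j}$, whose first $j$ coordinates are $(-1,\dots,-1,1)$ and whose other
coordinates are at most $mt$ in absolute value. By Lemma~\ref{lem:support} this maximizer
is $Q_j$, so the minimizer in Algorithm~\ref{alg:qr} is also unique.

As $t\to0$, the factor $\Q$ tends to the unit upper triangular matrix with $-1$ everywhere
above the diagonal, a standard ill conditioned example \cite{higham}. That matrix has
$l^\infty$ norm $m$. The first row of its inverse is $(1,1,2,\dots,2^{m-2})$, whose sum is
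$2^{m-1}$. This gives both suprema in the $l^\infty$ case, and they are approached by inputs
which tend to the identity.

\section{Conclusions}
\label{sec:conclusions}

In the $l^1$ and $l^\infty$ norms the exponential bound of \cite{atch21} has the correct
rate for the worst input, and Theorem~\ref{thm:worst} gives the exact constants. For
rotation invariant inputs the same algorithm behaves much better. With probability at least
$1-\delta$ its condition number is polynomial in $m$, $\Delta$ and $1/\delta$ for every
norm. With probability tending to one its inverse bound is at most nearly linear in every
$l^p$ norm, and in the $l^1$ norm no QR factorization has a smaller exponent.

I have not optimized the constant $C$ or determined the exact exponent in other norms. In
the $l^\infty$ norm, \eqref{eq:largep} and Theorem~\ref{thm:lower} place the typical value
of $\kappa_\infty(\Q)$ only between $cm/\log m$ and $m^2(\log(em))^C$. I also leave open
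whether a small Gaussian perturbation of an arbitrary input gives polynomial conditioning.

\appendix
\section{Standard facts}
\label{app:facts}

Below, $\theta$ is uniform on the unit sphere of $\RR^n$ and $g$ is a standard Gaussian
vector in $\RR^n$. For (F1), (F2) and (F5) see \cite{ball,groemer,ledoux}.

\begin{enumerate}
\item[(F1)] If $|y|=1$ and $\tau=\ip{y}{\theta}$, then $\E\tau^2=1/n$,
$\E\tau^4\le3/n^2$, and $\E\tau^{2q}\le(2q/n)^q$ for positive integers $q$. Also
$\PP(|\tau|>s)\le2e^{-ns^2/2}$ for $s\ge0$.

\item[(F2)] (Poincar\'e inequalities.) For locally Lipschitz, square integrable $F$ we have
$\Var F(g)\le\E|\nabla F(g)|^2$. If $n\ge2$, we also have
$\Var F(\theta)\le\E|\nabla_SF(\theta)|^2/(n-1)$.

\item[(F3)] (Planar area formulas \cite{groemer}.) A planar convex body with the origin in
its interior, radial function $r(s)$ and support function $h(s)$ has area
\[
  \frac12\int_0^{2\pi}r(s)^2\,ds=\frac12\int_0^{2\pi}\big(h(s)^2-h'(s)^2\big)\,ds.
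\]

\item[(F4)] (Lata\l a \cite{latala}.) Suppose that $\nu$ is a log-concave probability
measure and that $K=-K$ is a convex Borel set with $\nu(K)\le b<1$. Then
$\nu(tK)\le C_b\,t\,\nu(K)$ for $0<t\le1$. I use this for Gaussian measure with $b=5/6$.

\item[(F5)] (Spherical isoperimetry.) Let $n\ge2$. For $s\ge0$ let
$\Phi(s)=c_n\int_{\min(s,\pi/2)}^{\pi/2}\cos^{n-2}t\,dt$, with $c_n$ chosen so that
$\Phi(0)=1/2$. If a closed subset of the sphere has probability $1-\Phi(s)$, then the points
at geodesic distance more than $r$ from it have probability at most $\Phi(s+r)$.

\item[(F6)] (The low $M^*$ estimate \cite{ptj,gordon}.) For any norm on $\RR^m$, a uniformly
random subspace $V$ of codimension $k\ge1$ satisfies $\rho(V)\le C\sqrt{m/k}\,M_*$ with
probability at least $1-Ce^{-ck}$. The usual statement has the spherical mean of the dual
norm in place of $M_*$, and that mean is at most $M_*$.

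\item[(F7)] (Ville's inequality.) A nonnegative supermartingale with constant initial value
$x_0>0$ ever exceeds $tx_0$ with probability at most $1/t$.
\end{enumerate}

\end{document}
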